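# On Separately Self-Concordant Convex-Concave Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A self-concordant convex-concave function in the sense of Nemirovski is self-concordant in each of its two arguments separately. We prove the converse up to a logarithm. With no assumption on mixed derivatives, a separately self-concordant convex-concave function has a Hessian, and over a small local distance $r$ this Hessian changes by $O(r\ln(1/r))$, with a dimension-free constant. The logarithm is necessary, but a fourth-order bound in just one of the arguments removes it. A parallel theorem holds for $\mathrm C^2$ monotone operators which are self-concordant along lines. It follows that the $O(\sqrt\vartheta\ln(1/\epsilon))$ path-following bound for saddle points needs compatibility with the barriers only in each argument separately. We also show that every $\mathrm C^3$ function which is operator convex along lines in one argument and operator concave along lines in the other is regular, with an absolute constant. This gives an interior point method and a self-concordant barrier for the relative entropy of quantum channels.

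## 1 Introduction

**Self-concordance in saddle point problems: state of the art.** Nemirovski [11] extended the interior point theory of [12] to saddle points of convex-concave functions $f(x,y)$ satisfying

$$|D^3f(z)[h,h,h]|\le 2\,[h^T\mathrm S_f(z)h]^{3/2},\qquad \mathrm S_f(z)=\begin{pmatrix}f''_{xx}(z)&0\\0&-f''_{yy}(z)\end{pmatrix}.\tag{1}$$

The right hand side depends only on the *slices* $f(\cdot,y)$ and $-f(x,\cdot)$. The left hand side also contains the mixed derivatives $f'''_{xxy}$ and $f'''_{xyy}$, and these make (1) hard to verify. The main example of [11] requires a long computation, and modern tests for self-concordance of convex functions [6, 7] say nothing about mixed terms. Later work known to us either keeps (1) as its hypothesis [3] or avoids it by requiring a conic representation of $f$ [8].

Remark 2.1 of [11] observes that the slices of a self-concordant convex-concave function are self-concordant. We have not seen the converse question asked:

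> *If all slices of a convex-concave function are self-concordant, how much of (1) follows?*

For functions convex in both arguments, the slices say little. The function $x^2+y^2+Mx^2y^2$, $M>0$, has convex quadratic slices, yet its Hessian varies arbitrarily fast when $M$ is large. The jointly convex function $(x+y)^2+(x-y)^4$ is self-concordant in each variable, yet no positive multiple of it is self-concordant on the line $y=-x$.

**The goal of the paper** is to show that convex-concave functions behave differently. Self-concordance of the slices forces $f$ to be $\mathrm C^2$, and for $r=\sqrt{h^T\mathrm S_f(z)h}\le1/20$ it gives

$$\pm[f''(z+h)-f''(z)]\preceq O(1)\,r\ln(2+1/r)\,\mathrm S_f(z).$$

Here and below, $O(1)$ denotes positive absolute constants. Without the logarithm, this is (1) in integrated form. If the slices in *one* of the arguments satisfy $|D^4|\le\kappa(D^2)^2$, the logarithm can be replaced by $\ln(2+\kappa)$. Both bounds are of the right order.

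Control of mixed derivatives by pure ones, with logarithmic loss, goes back to Bernstein [1]; see [13] for the anisotropic theory and [4] for the failure of lossless bounds. These results assume bounds in a fixed norm. Here every slice comes with its own local norm, and nothing is assumed about how the norms of different slices are related. The new ingredient is that convexity-concavity relates them, through an identity on nine points. The classical technique can then be applied on four-dimensional sections, so the constants do not depend on the dimension.

**Contents.** Section 2 presents the main theorem, and Section 3 its counterpart for monotone operators. Section 4 extends the Newton and path-following methods of [11] to hypotheses on slices only. Section 5 gives a convex-concave version of the operator convexity test of He, Saunderson and Fawzi [7], with an explicit constant. Section 6 applies it to quantum channels. The longer proofs are collected in the Appendices.

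## 2 Separately self-concordant functions

### 2.1 Preliminaries

A convex $\mathrm C^3$ function $g$ on an open convex set is *self-concordant* (s.-c.) if it tends to $+\infty$ at the boundary and $|D^3g[h,h,h]|\le2(D^2g[h,h])^{3/2}$. It is a *$\vartheta$-s.-c. barrier* ($\vartheta\ge1$) if also $(Dg[h])^2\le\vartheta D^2g[h,h]$.

We use the following standard facts ([12], Chapter 2; [11], Proposition 2.1). Let $g$ be s.-c., let $r=\sqrt{h^Tg''(x)h}$, and put $\rho(s)=-s-\ln(1-s)$. If $r<1$, then $x+h\in\operatorname{Dom}g$ and $g''(x+h)\succeq(1-r)^2g''(x)$. Further,

$$\rho(-r)\le g(x+h)-g(x)-h^Tg'(x)\le\rho(r),\tag{2}$$

$$\frac{r^2}{1+r}\le h^T[g'(x+h)-g'(x)]\le\frac{r^2}{1-r},\tag{3}$$

where the lower bounds require $x+h\in\operatorname{Dom}g$ and the upper bounds require $r<1$. One has $|D^3g[h_1,h_2,h_3]|\le2\prod_i(D^2g[h_i,h_i])^{1/2}$. If $g''\succ0$, the Newton decrement $\lambda(g,x)=\sqrt{g'(x)^T[g''(x)]^{-1}g'(x)}$ satisfies

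$$\rho(-\lambda(g,x))\le g(x)-\inf g\le\rho(\lambda(g,x)),\tag{4}$$

with $\rho=+\infty$ on $[1,\infty)$.

Let $\kappa(g)$ be the smallest $\kappa\ge0$ such that

$$|D^4g[h,h,h,h]|\le\kappa\,(D^2g[h,h])^2$$

everywhere. We set $\kappa(g)=\infty$ if $g$ is not $\mathrm C^4$ or no such $\kappa$ exists. For example, $\kappa(-\ln\operatorname{Det})=6$.

### 2.2 Definition and the nine-point identity

Throughout, $X\subset\mathbf R^n$ and $Y\subset\mathbf R^m$ are nonempty open convex sets, and $Z=X\times Y$.

**Definition 2.1** *A function $f:Z\to\mathbf R$ is* separately s.-c. *if $f(\cdot,y)$ is s.-c. on $X$ for every $y\in Y$ and $-f(x,\cdot)$ is s.-c. on $Y$ for every $x\in X$. We then put*

$$\kappa(f)=\min\Big\{\sup_y\kappa(f(\cdot,y)),\ \sup_x\kappa(-f(x,\cdot))\Big\}\in[0,\infty].$$

No joint smoothness is assumed. The matrix $\mathrm S_f(z)$ is nevertheless defined, and so is the seminorm $\|h\|_z=\sqrt{h^T\mathrm S_f(z)h}$. We write $\|u\|_z$ for $\|(u,0)\|_z$ and $\|v\|_z$ for $\|(0,v)\|_z$. The *self-concordant convex-concave* (s.-c.c.-c.) functions of [11] are exactly the separately s.-c. $\mathrm C^3$ functions which satisfy (1).

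For fixed $x,y,u,v$, consider the second differences

$$\begin{aligned}\Delta_1(y')&=f(x+u,y')+f(x-u,y')-2f(x,y'),\\ \Delta_2(x')&=2f(x',y)-f(x',y+v)-f(x',y-v).\end{aligned}$$

Comparing the coefficients of the nine values of $f$ involved, we find

$$\Delta_1(y+v)+\Delta_1(y-v)+\Delta_2(x+u)+\Delta_2(x-u)=2\Delta_1(y)+2\Delta_2(x).\tag{5}$$

When $f$ is convex-concave, *all six terms are nonnegative*. Thus the two slices through the center of a rectangle control the slices along its sides.

**Proposition 2.1** [Comparison of local norms] *Let $f$ be separately s.-c., $z\in Z$, and $h=(u,v)$ with $\|u\|_z,\|v\|_z\le1/2$. Then $z+h\in Z$ and $\|\cdot\|_{z+h}\le24\|\cdot\|_z$.*

**Proof.** The inclusion follows from self-concordance of the two slices through $z=(x,y)$. Put

$$G(u')=f(x+u',y+v)-f(x,y+v)-(u')^Tf'_x(x,y+v)\ge0.$$

For $\|u'\|_z\le3/4$, identity (5) with $u'$ in place of $u$, together with (2), gives

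$$G(u')\le G(u')+G(-u')\le4\rho(3/4)+4\rho(1/2)<4.$$

Let $w\in\mathbf R^n$ and $\|w\|_z\le1/4$. Applying (2) to $G$ at $u$, we get

$$\rho(-\|w\|_{z+h})\le\tfrac12[G(u+w)+G(u-w)]-G(u)<4.$$

Hence $\|w\|_{z+h}\le6$. By homogeneity, the claim holds for all directions in $\mathbf R^n$. Directions in $\mathbf R^m$ are treated symmetrically, and $\mathrm S_f$ is block-diagonal. ∎

### 2.3 The main theorem

For $\kappa\in[0,\infty]$ and $r>0$ let

$$\ell_\kappa(r)=r\ln\big(2+\min\{\kappa,1/r\}\big).$$

This function is nondecreasing in $r$ and in $\kappa$.

**Theorem 2.1** *Let $f$ be separately s.-c. and $\kappa=\kappa(f)$. Then $f$ is $\mathrm C^2$ on $Z$, and whenever $z\in Z$ and $\|h\|_z\le r\le1/20$,*

$$\pm[f''(z+h)-f''(z)]\preceq O(1)\,\ell_\kappa(r)\,\mathrm S_f(z).\tag{6}$$

Dividing by $r$ and letting $r\to0$, we obtain

**Corollary 2.1** *If $f$ is separately s.-c. and $\mathrm C^3$, and $\kappa=\kappa(f)<\infty$, then $|D^3f(z)[h,h,h]|\le O(1)\ln(2+\kappa)\|h\|_z^3$. Hence $O(1)\ln^2(2+\kappa)\,f$ is s.-c.c.-c.*

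The logarithms cannot be improved, even in the plane.

**Proposition 2.2** [Sharpness] *There is an absolute constant $c>0$ with the following properties.*

(i) *For all $2\le\kappa<\infty$ and $0<r\le1/20$ there is a separately s.-c. $\mathrm C^\infty$ function $f$ on $\mathbf R\times\mathbf R$ with $\kappa(f)\le\kappa$, $\mathrm S_f(0)=I$ and*

$$f''_{xx}(0,r)-f''_{xx}(0,0)=r f'''_{xxy}(0,0)\ge c\,\ell_\kappa(r).$$

(ii) *There is a separately s.-c. function on $\mathbf R\times\mathbf R$, with $\mathrm S_f\succ0$ and saddle point $0$, such that along some sequence $z\to0$ the Newton iterates $z^+=z-[f''(z)]^{-1}f'(z)$ satisfy $|z^+|\ge c|z|^2\ln(1/|z|)$.*

Theorem 2.1 also has a consequence for convex functions. Their self-concordance is preserved by restriction, by addition of linear forms and by partial minimization. Under a fourth-order bound on the restrictions, these rules can be reversed.

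**Corollary 2.2** *Let $g(x,w)$ be a $\mathrm C^3$ function with $g''\succ0$ on a bounded open convex set, tending to $+\infty$ at its boundary. Assume that every restriction $g(x,\cdot)$ is s.-c. with $\kappa(g(x,\cdot))\le\kappa<\infty$, and that $x\mapsto\min_w[g(x,w)+y^Tw]$ is s.-c. for every $y$. Then $O(1)\ln^2(2+\kappa)\,g$ is s.-c.*

## 3 Monotone operators self-concordant along lines

In this section $Z\subset\mathbf R^N$ is any open convex set and $A:Z\to\mathbf R^N$ is a $\mathrm C^2$ monotone operator. Let $\widehat A$ be the symmetric part of $A'$, and put $\|h\|_z=\sqrt{h^T\widehat A(z)h}$. In [12], Chapter 7, $A$ is called *strongly s.-c.* if $\widehat A$ is unbounded along every sequence converging to a boundary point and

$$|h_1^TD^2A(z)[h_2,h_3]|\le2\|h_1\|_z\|h_2\|_z\|h_3\|_z.\tag{7}$$

The form on the left is not symmetric, so (7) does not follow by polarization from its diagonal case $h_1=h_2=h_3$. Only the diagonal case can be seen on a line.

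**Definition 3.1** *$A$ is* s.-c. along lines *if, for all $z\in Z$ and $h$, the function $s\mapsto h^TA(z+sh)$ is the derivative of a s.-c. function $g_{z,h}$ on $\{s\mid z+sh\in Z\}$. We put $\kappa(A)=\sup_{z,h}\kappa(g_{z,h})$.*

**Theorem 3.1** *Let $A$ be s.-c. along lines and $\kappa=\kappa(A)$. Whenever $\|h\|_z\le r\le1/20$,*

$$|h_1^T[A'(z+h)-A'(z)]h_2|\le O(1)\,\ell_\kappa(r)\,\|h_1\|_z\|h_2\|_z.\tag{8}$$

*If $\kappa<\infty$, then $O(1)\ln^2(2+\kappa)\,A$ is strongly s.-c. For $\kappa\ge2$, the order $\ell_\kappa(r)$ is attained by operators on $\mathbf R^2$ with $\kappa(A)\le\kappa$.*

## 4 The Saddle Newton method and the path-following scheme

### 4.1 The Saddle Newton method

Let $f$ be separately s.-c. and *nondegenerate*, that is, $\mathrm S_f\succ0$ on $Z$. As in [11], put

$$\omega(f,z)=\|[f''(z)]^{-1}f'(z)\|_z,\qquad\nu(f,z)=\sqrt{f'(z)^T[\mathrm S_f(z)]^{-1}f'(z)},$$

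$$\mu(f,z)=\sup_{y'}f(x,y')-\inf_{x'}f(x',y).$$

We use the method of [11], Section 5.3, with its threshold $0.2$ replaced by a small absolute constant $2\delta$. Given $\widehat z\in Z$, let $f^\tau(z)=f(z)-\tau z^Tf'(\widehat z)$ and $(\tau_1,z_1)=(1,\widehat z)$. Step $i$ is as follows:

1. Take the smallest $\tau_{i+1}\in[0,\tau_i]$ with $\omega(f^{\tau_{i+1}},z_i)\le2\delta$.
2. Put $z_{i+1}=z_i-[f''(z_i)]^{-1}(f^{\tau_{i+1}})'(z_i)$.

**Theorem 4.1** *There is an absolute constant $\delta>0$ with the following property. If $f$ is nondegenerate and separately s.-c., $\mu=\mu(f,\widehat z)<\infty$ and $\epsilon\in(0,1)$, then the method is well defined and finds $z$ with $\nu(f,z)\le\epsilon$ in at most*

$$O(1)\big[(1+\mu)^{3/2}+\ln\ln(3/\epsilon)\big]$$

*steps.*

Theorem 5.1 of [11] assumes (1) and has an unspecified function of $\mu$ in place of $(1+\mu)^{3/2}$. Its proof uses the Legendre transformation. We need a different proof, since separate self-concordance does not survive even partial maximization (see Section 7.2).

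### 4.2 The path-following scheme

Let $X,Y$ contain no lines, and let $F,G$ be $\vartheta$-s.-c. barriers for their closures. A convex $\mathrm C^3$ function $g$ on $X$ is *$\beta$-compatible* with $F$ if

$$|D^3g[u,u,u]|\le\beta D^2g[u,u]\sqrt{D^2F[u,u]}.$$

Put

$$f_t(x,y)=\gamma[tf(x,y)+F(x)-G(y)],\qquad\gamma=(1+\beta/2)^2.$$

The scheme of [11] starts from a pair $(t^0>0,z^0)$ with $\nu(f_{t^0},z^0)\le0.1$. For bounded $X,Y$, such a pair comes from approximate minimizers of $F$ and $G$ ([11], Remark 6.1). Iteration $i$ sets $t^i=(1+\chi/\sqrt{\gamma\vartheta})\,t^{i-1}$, where $\chi>0$ is a parameter. It then runs the Saddle Newton method on $f_{t^i}$ from $z^{i-1}$ until a point $z^i$ with $\nu(f_{t^i},z^i)\le0.1$ is found.

**Theorem 4.2** *Assume that every slice $f(\cdot,y)$ is $\beta$-compatible with $F$ and every slice $-f(x,\cdot)$ is $\beta$-compatible with $G$. Then $\mu(f,z^i)\le4\vartheta/t^i$, and every iteration takes at most $O(1)(1+\chi)^3$ Newton steps.*

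**Proof.** Fix $\bar z=(\bar x,\bar y)\in Z$ and put $\widetilde f(x,y)=f(x,\bar y)+f(\bar x,y)$. This $\mathrm C^3$ function has zero mixed derivatives, so it is $\beta$-compatible with $F+G$ in the joint sense of [11], Definition 6.1. By [11], Propositions 6.2 and 6.3, all $\widetilde f_t$ are nondegenerate s.-c.c.-c., and $\nu(\widetilde f_t,\bar z)\le0.1$ implies

$$\mu(\widetilde f,\bar z)\le4\vartheta/t,\qquad\mu(\widetilde f_{t^+},\bar z)\le0.02+0.3\chi+\chi^2,\qquad t^+=(1+\chi/\sqrt{\gamma\vartheta})\,t.$$

Up to additive constants, $f_t$ and $\widetilde f_t$ have the same slices through $\bar z$. Since $\bar z$ is arbitrary, $f_t$ is nondegenerate and separately s.-c. The quantities $\nu(\cdot,\bar z)$ and $\mu(\cdot,\bar z)$ depend only on these slices, so the implication above holds for $f$ as well. It remains to apply Theorem 4.1. ∎

Thus the logarithm in (6) has no effect on the order of complexity.

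## 5 A criterion for regularity

A convex-concave $\mathrm C^3$ function is *$\beta$-regular* [11] if

$$|D^3f(z)[h,h,h]|\le\beta\,h^T\mathrm S_f(z)h\quad\text{whenever }z\pm h\in Z.$$

Such a function is jointly $\beta$-compatible with every s.-c. barrier for $\operatorname{cl}Z$ ([11], Proposition 6.1), so the methods of [11] apply to it with their original constants.

Following [7], call $g:X\to\mathbf R$ *operator convex along lines* (o.c.l.) if $s\mapsto g(x+su)$ is operator convex on $(-1,1)$ whenever $x\pm u\in X$. It is shown in [7] that then $|D^3g[u,u,u]|\le3D^2g[u,u]$ for these $u$. The nine-point identity supplies the mixed terms.

**Theorem 5.1** *Let $f$ be $\mathrm C^3$ on $Z$, and let all slices $f(\cdot,y)$ and $-f(x,\cdot)$ be o.c.l. Then $f$ is $39$-regular.*

The o.c.l. class contains the affine functions. It is closed under nonnegative combinations, affine substitutions and pointwise limits. It also contains the *matrix-fractional function*

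$$(C,d)\mapsto d^*C^{-1}d,\qquad C\succ0.\tag{9}$$

Indeed, simultaneous diagonalization turns the restriction of (9) to a line into $\sum_j|d_j+se_j|^2/(1-\xi_js)$ with $|\xi_j|<1$. Up to an affine function this is $\sum_j|e_j+\xi_jd_j|^2s^2/(1-\xi_js)$, and each summand is operator convex.

**Example 5.1** Let $E$ be an $m\times n$ matrix of rank $n$. The function

$$\ln\operatorname{Det}\big(E^T\operatorname{Diag}(y)\operatorname{Diag}^{-1}(x)E\big),\qquad x,y>0,$$

is 39-regular. It underlies the inscribed ellipsoid algorithm of [11], where it is shown to be 84-regular.

Along a line in $y$, the function is a constant plus $\sum_j\ln(1+\xi_js)$, which is operator concave. For the dependence on $x$, put $W=\operatorname{Diag}^{1/2}(y)E$. The integral formula for the logarithm and the Woodbury identity represent the function as

$$\int_0^\infty\Big[\frac n{1+\tau}-\frac n\tau+\frac1\tau\operatorname{Tr}W^T\big(\tau\operatorname{Diag}(x)+WW^T\big)^{-1}W\Big]d\tau,$$

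and (9) applies.

**Example 5.2** Let $\varphi$ be operator monotone on $[0,\infty)$. The function $\operatorname{Tr}\varphi(x^{-1/2}yx^{-1/2})$ of positive definite $n\times n$ matrices $x,y$ is 39-regular.

By Löwner's representation, it suffices to check the slices for $\varphi(s)=s$ and $\varphi(s)=s/(s+\tau)$. The resulting functions are $\operatorname{Tr}x^{-1}y$ and

$$\operatorname{Tr}\,y(y+\tau x)^{-1}=n-\tau\operatorname{Tr}\,x(y+\tau x)^{-1},$$

and (9) applies to both. The choice $\varphi(s)=\ln(1+s)$ gives $\ln\operatorname{Det}(x+y)-\ln\operatorname{Det}x$, the payoff of the Gaussian signal-versus-noise game.

## 6 Application: relative entropy of quantum channels

Let $\mathcal D(P\|Q)=\operatorname{Tr}P(\ln P-\ln Q)$. A completely positive map from $d\times d$ to $k\times k$ matrices is specified by its Choi matrix, a positive semidefinite Hermitian matrix of size $dk$. For Choi matrices $N\succeq0$ and $M\succ0$, the relative entropy of the two maps is (see [9])

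$$\mathbf D(N\|M)=\sup_{y\succ0,\ \operatorname{Tr}y=1}f(N,M;y),$$

$$f(N,M;y)=\mathcal D\big(R^{1/2}NR^{1/2}\,\|\,R^{1/2}MR^{1/2}\big),\qquad R=y\otimes I_k.$$

In resource theories of channels one minimizes $\mathbf D(N\|M)$ over a convex set of matrices $M$, which is a saddle point problem. Koßmann and Wilde [9] approximate $\mathbf D$ by semidefinite programs whose number of matrix variables grows like $\epsilon^{-1/2}$. Xu and Fang [15] compute it by the ellipsoid method. For $d=1$, an optimal barrier for its epigraph is given in [6]. We know of no earlier barrier of this kind for $d>1$.

**Proposition 6.1** *The function $f$ is $39$-regular in $x=(N,M)$ and $y$ on the domain $N,M,y\succ0$. For fixed $N\succeq0$, it is $39$-regular in $M\succ0$ and $y\succ0$.*

**Theorem 6.1** (i) *Let $N\succeq0$, let $X$ be a bounded open convex set with a $\vartheta$-s.-c. barrier, and let $M(x)$ be affine and positive definite on $X$. Apply the scheme of Section 4.2 to $f(N,M(x);y)$ on $X\times\{y\succ0\mid\operatorname{Tr}y=1\}$, with $G=-\ln\operatorname{Det}y$ and $\chi=1$. From a starting pair $(t^0,z^0)$, it minimizes $\mathbf D(N\|M(x))$ within $\epsilon$ in*

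$$O(1)\sqrt{\vartheta+d}\,\ln\Big(2+\frac{\vartheta+d}{t^0\epsilon}\Big)$$

*Newton steps, with linear systems of size $\dim X+d^2-1$.*

(ii) *With $\gamma=(41/2)^2$, the function*

$$\Phi(\tau,N,M)=\gamma\sup_{y\succ0}\big[f(N,M;y)-\tau\operatorname{Tr}y+\ln\operatorname{Det}y\big]-\gamma\ln\operatorname{Det}N-\gamma\ln\operatorname{Det}M$$

*is a logarithmically homogeneous $\gamma d(2k+1)$-s.-c. barrier for the closure of $\{(\tau,N,M)\mid N,M\succ0,\ \tau>\mathbf D(N\|M)\}$.*

## References

[1] Bernstein, S.N. "Sur l'ordre de la meilleure approximation des fonctions continues par des polynômes de degré donné", *Mém. Acad. Roy. Belgique* (2) v. 4 (1912).

[2] Connelly, R. "Rigidity and energy", *Inventiones Mathematicae* v. 66 (1982), pp. 11-33.

[3] Dai, Y.-H., Diao, R., Liu, X.-W., and Zhang, R.-J. "Polynomial iteration complexity of a path-following smoothing Newton method for symmetric cone programming", arXiv:2604.04376.

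[4] de Leeuw, K., and Mirkil, H. "A priori estimates for differential operators in $L_\infty$ norm", *Illinois J. Math.* v. 8 (1964), pp. 112-124.

[5] Dvurechensky, P., and Nesterov, Yu. "Global performance guarantees of second-order methods for unconstrained convex minimization", CORE Discussion Paper, 2018.

[6] Fawzi, H., and Saunderson, J. "Optimal self-concordant barriers for quantum relative entropies", *SIAM J. Optim.* v. 33 (2023), pp. 2858-2884.

[7] He, K., Saunderson, J., and Fawzi, H. "Operator convexity along lines, self-concordance, and sandwiched Rényi entropies", arXiv:2502.05627.

[8] Juditsky, A., and Nemirovski, A. "On well-structured convex-concave saddle point problems and variational inequalities with monotone operators", arXiv:2102.01002.

[9] Koßmann, G., and Wilde, M.M. "Semidefinite optimization of the quantum relative entropy of channels", arXiv:2410.16362.

[10] Lesniewski, A., and Ruskai, M.B. "Monotone Riemannian metrics and relative entropy on noncommutative probability spaces", *J. Math. Phys.* v. 40 (1999), pp. 5702-5724.

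[11] Nemirovski, A. "On self-concordant convex-concave functions", *Optimization Methods and Software* v. 11 (1999), pp. 303-384. Numbering follows the manuscript of April 19, 1999.

[12] Nesterov, Yu., and Nemirovski, A. *Interior Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, 1994.

[13] Nikol'skii, S.M. *Approximation of Functions of Several Variables and Imbedding Theorems*, Springer, 1975.

[14] Rockafellar, R.T. *Convex Analysis*, Princeton University Press, 1970.

[15] Xu, Y., and Fang, K. "Finite attainment and efficient computation of regularized quantum channel relative entropy", arXiv:2611.02425.

## 7 Appendices: Proofs

### 7.1 Proof of Theorem 2.1

We first prove the Bernstein-type estimate we need. A partial derivative of $\phi(s,t)$, $s\in\mathbf R^p$, $t\in\mathbf R^q$, is called *pure* if it involves only $s$-coordinates or only $t$-coordinates.

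**Lemma 7.1** *Let $\phi$ be continuous near $Q=[-1,1]^{p+q}$ and $\mathrm C^3$ in each of $s,t$ separately. Let its pure derivatives of orders 2 and 3 be bounded by 1 on $Q$. Let $\kappa\in[0,\infty]$; if $\kappa<\infty$, assume also that $\phi$ is $\mathrm C^4$ in $s$ and $|\partial^4_{s_i}\phi|\le\kappa$ on $Q$ for all $i$.*

*Then $\phi$ is $\mathrm C^2$ in the interior of $\frac12Q$. Between two points of this set at $\ell_\infty$-distance at most $r\le1$, each of its second derivatives changes by at most $C\ell_\kappa(r)$, where $C$ depends only on $p,q$.*

**Proof.** Below, $C$ denotes constants depending only on $p,q$.

$1^0$. Fix a $\mathrm C^\infty$ function $\zeta$ supported in $[-1,1]$, with $\int\zeta=1$ and $\int\xi^j\zeta(\xi)d\xi=0$ for $j=1,2,3$. For $k\ge0$ put

$$a_k=2^{-k-2},\qquad\theta_k=\min\{1,(\kappa+4)a_k\}^{1/3},\qquad b_k=a_k\theta_k.$$

Then $a_0=b_0=1/4$ and $b_k/4\le b_{k+1}\le b_k$. We have $\sum_k\theta_k\le O(1)\ln(2+\kappa)$ and $\sum_k\min\{a_k,r\}\le O(1)r\ln(2+1/r)$. Therefore

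$$\sum_k\theta_k\min\{a_k,r\}\le O(1)\ell_\kappa(r).\tag{10}$$

Let $K_k$ be convolution with the product of the kernels $a_k^{-1}\zeta(s_i/a_k)$ and $b_k^{-1}\zeta(t_j/b_k)$. By Taylor's formula, convolution in one coordinate $s_i$ changes $\phi$ by at most $C\min\{a_k^3,\kappa a_k^4\}\le Cb_k^3$. Convolution in one coordinate $t_j$ changes it by at most $Cb_k^3$. These one-dimensional operators are uniformly bounded in the sup norm, so telescoping gives

$$|K_k\phi-\phi|\le Cb_k^3\quad\text{on }\tfrac34Q.$$

$2^0$. On $\frac12Q$ we have

$$\phi=K_0^2\phi+\sum_{k\ge0}\psi_k,\qquad\psi_k=(K_{k+1}+K_k)(K_{k+1}-K_k)\phi.\tag{11}$$

Consider a derivative of $\psi_k$ of order $i$ in $s$ and $j$ in $t$, with $i+j\le3$. Putting it on the outer kernels bounds it by

$$Cb_k^3a_k^{-i}b_k^{-j}=Cb_k^{3-i-j}\theta_k^i.\tag{12}$$

Hence (11) converges in $\mathrm C^2$.

The third derivatives of $K_0^2\phi$ are bounded by $C$. Indeed, two of any three differentiations form a pure derivative. We put these two on $\phi$ and the third on the kernel.

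$3^0$. It suffices to bound the change of a second derivative when one coordinate moves by at most $r$. Suppose the derivative is pure in $t$ and a $t$-coordinate moves. Then the change is at most $r$ by hypothesis.

In all other cases, the corresponding third derivative has $i\ge1$. By (12), $\psi_k$ contributes at most $C\min\{b_k,r\theta_k\}=C\theta_k\min\{a_k,r\}$, while $K_0^2\phi$ contributes at most $Cr$. Now apply (10). ∎

**From the lemma to the theorem.** A finite convex-concave function on $Z$ is continuous ([14], Theorem 35.1). Replacing $f$ by $-f$ and interchanging the arguments if necessary, we may assume $\kappa=\sup_y\kappa(f(\cdot,y))$.

By Proposition 2.1 and self-concordance of the slices, the pure derivatives of $f$ of orders 2 and 3 are locally bounded. Lemma 7.1 with $p=n$, $q=m$, applied on small boxes, shows that $f$ is $\mathrm C^2$.

For the estimate, let $h=(u,v)$ and $h_1=(u_1,v_1)$ satisfy $\|h\|_z\le r\le1/20$ and $\|h_1\|_z\le1$. Put

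$$\phi(s,t)=f\Big(x+\frac{s_1u}{4r}+\frac{s_2u_1}4,\ y+\frac{t_1v}{4r}+\frac{t_2v_1}4\Big).$$

Proposition 2.1 applies at every point of $[-1,1]^4$. It shows that the four coordinate directions have local norm at most 6 there. Hence $6^{-4}\phi$ satisfies the hypotheses of Lemma 7.1 with $p=q=2$. Comparing the origin with the point $s=t=(4r,0)$, we get

$$|h_1^T[f''(z+h)-f''(z)]h_1|\le O(1)\ell_\kappa(r).$$

By homogeneity in $h_1$, this is (6). ∎

### 7.2 Proof of Proposition 2.2

We use the standard dyadic construction for estimates of this type. Let $\eta$ be a $\mathrm C^\infty$ function on $\mathbf R^2$, equal to 1 for $|z|\le1$ and to 0 for $|z|\ge2$. Put $\psi(z)=x^2y\,\eta(z)$ and

$$f_L(z)=\tfrac12(x^2-y^2)+\varepsilon\sum_{k=1}^L8^{-k}\psi(2^kz),\qquad1\le L\le\infty.$$

All slices are $\mathrm C^\infty$, even for $L=\infty$: the sum is locally finite away from the origin and vanishes on both axes. The pure second derivatives of the sum are $O(1)$.

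The pure third and fourth derivatives of $\psi$ vanish outside $1<|z|<2$, and the annuli $1<2^k|z|<2$ are disjoint. So the pure third derivatives of the sum are $O(1)$, and the pure fourth ones are at most $O(1)2^L$. Thus, for a small absolute constant $\varepsilon>0$, the function $f_L$ is separately s.-c., with $\mathrm S_{f_L}\succeq\frac12I$ and $\kappa(f_L)\le2^L$. For finite $L$,

$$f_L(z)=\tfrac12(x^2-y^2)+\varepsilon Lx^2y\qquad\text{when }|z|\le2^{-L}.\tag{13}$$

(i) Take $L=\lfloor\log_2\min\{\kappa,1/r\}\rfloor$. By (13), both sides of the claimed equality are $2\varepsilon Lr$.

(ii) Take $f=f_\infty$ and $z=(2^{-L},0)$. At $z$, the gradient and Hessian of $f$ agree with those of the polynomial (13). Hence

$$f''(z)z^+=f''(z)z-f'(z)=(0,\varepsilon L|z|^2).$$

Since these matrices $f''(z)$ are bounded, the claim follows. ∎

The same example justifies the remark after Theorem 4.1. Near $x=0$,

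$$\max_y[f_L(x,y)+xy]=\tfrac12x^2+\tfrac12(x+\varepsilon Lx^2)^2,$$

which is not s.-c. for large $L$.

### 7.3 Proof of Corollary 2.2

Put $f(x,y)=\min_w[g(x,w)+y^Tw]$. By the Implicit Function Theorem, the minimizer $w(x,y)$ is $\mathrm C^2$. Since $f'=(g'_x(x,w),w)$, the function $f$ is $\mathrm C^3$. Its slices in $x$ are s.-c. by hypothesis.

Next, $-f(x,y)=G_*(-y)$, where $G_*$ is the Legendre transformation of $G=g(x,\cdot)$. It is s.-c. by [12], Theorem 2.4.1. With $e=(G'')^{-1}v$, differentiation gives $D^2G_*[v,v]=D^2G[e,e]$ and

$$D^4G_*[v,v,v,v]=-D^4G[e,e,e,e]+3\,b^T(G'')^{-1}b,\qquad b=D^3G[e,e,\cdot].$$

Hence $\kappa(f)\le\kappa+12$.

Finally, $g(x,w)=\max_y[f(x,y)-y^Tw]$. For a direction $(dx,dw)$, let $dy$ be the corresponding derivative of the maximizer, and let $h=(dx,dy)$. By [11], Lemma 8.1, the second and third derivatives of $g$ in this direction are $h^T\mathrm S_fh$ and $D^3f[h,h,h]$. Corollary 2.1 completes the proof. ∎

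### 7.4 Proof of Theorem 3.1

$1^0$. Put $m(a,b)=(a-b)^T[A(a)-A(b)]\ge0$. For any four points,

$$\begin{aligned}&m(a,b)+m(b,c)+m(c,d)+m(d,a)-m(a,c)-m(b,d)\\&\qquad=(a-b+c-d)^T[A(a)-A(b)+A(c)-A(d)].\end{aligned}$$

The right hand side vanishes for a parallelogram. This is the equilibrium stress of a braced parallelogram, familiar in rigidity theory [2], and it takes the place of (5).

Let $\|h\|_z\le1/2$, $\|w\|_z\le1/4$ and $h'=h+w$. The points $z\pm h$ and $z\pm h'$ lie in $Z$. By (3) and the identity,

$$\frac{\|w\|_{z+h}^2}{1+\|w\|_{z+h}}\le m(z+h,z+h')\le m(z+h,z-h)+m(z+h',z-h')\le2+9.$$

Thus $\|w\|_{z+h}\le12$, and so $\|\cdot\|_{z+h}\le48\|\cdot\|_z$.

$2^0$. Now let $\|h\|_z\le r\le1/20$ and $\|h_1\|_z,\|h_2\|_z\le1$. Put

$$P=\tfrac16[h/r,\ h_1,\ h_2],\qquad B(w)=P^TA(z+Pw),\qquad w\in Q=[-1,1]^3.$$

By $1^0$, the symmetric part $\widehat B$ of $B'$ is $O(1)$ on $Q$.

Let $e_j=(1,j,j^2)/125$ for $j=1,\dots,5$. Any three of these vectors are linearly independent. By $1^0$ and the hypothesis, the second derivative of $e_j^TB$ along $e_j$ is $O(1)$ on $Q$. If $\kappa<\infty$, its third derivative is at most $O(1)\kappa$.

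Take $\zeta,a_k,\theta_k$ as in Lemma 7.1. For fixed $k$, let

$$(\Pi_jB)(w)=\int B(w-a_k\xi e_j)\zeta(\xi)\,d\xi.$$

By Taylor's formula, $|e_j^T(1-\Pi_j)B|\le O(1)a_k^2\theta_k^3$.

Expand $1=\prod_{j=1}^5[\Pi_j+(1-\Pi_j)]$ into 32 terms. Let $K_k$ be the sum of the terms with at least three factors of the form $\Pi_j$. Three such factors smooth in all directions, so $K_k$ is convolution with $a_k^{-3}\Xi(\cdot/a_k)$ for a fixed $\mathrm C^\infty$ function $\Xi$ supported in $Q$.

Every other term $T$ has at least three factors $1-\Pi_j$. The factors commute, so $|e_j^TTB|\le O(1)a_k^2\theta_k^3$ for three independent vectors $e_j$. Consequently,

$$|K_kB-B|\le O(1)a_k^2\theta_k^3\quad\text{on }\tfrac34Q.$$

$3^0$. Decompose $B$ on $\frac12Q$ as in (11). The derivatives of $\psi_k$ of order $i\le2$ are at most $O(1)a_k^{2-i}\theta_k$. The second derivatives of $K_0^2B$ are $O(1)$, because $\widehat B$ is bounded and

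$$\partial_j\partial_lB_i=\partial_j\widehat B_{il}+\partial_l\widehat B_{ij}-\partial_i\widehat B_{jl}.$$

By (10), $|B'(6r,0,0)-B'(0)|\le O(1)\ell_\kappa(r)$. The $(2,3)$ entry gives (8).

If $\kappa<\infty$, letting $r\to0$ gives (7) with $O(1)\ln(2+\kappa)$ in place of 2, and scaling restores the constant 2. The boundary condition holds because $z+h\in Z$ whenever $\|h\|_z<1$.

$4^0$. For sharpness, let $V(x,y)=(-xy,x^2)$ and

$$A(z)=z+\varepsilon\sum_{k=1}^L4^{-k}(\eta V)(2^kz),$$

with $\eta$ and $L$ as in the proof of Proposition 2.2.(i). We have $h^TD^2V[h,h]=2h^TV(h)=0$. Hence the second and third derivatives of $s\mapsto h^TA(z+sh)$ receive contributions only from the disjoint annuli of Section 7.2. Also $|A'-I|\le O(1)\varepsilon$. For a small absolute $\varepsilon$, therefore, $A$ is s.-c. along lines and $\kappa(A)\le2^L$. Finally, $A'(0)=I$, and $A'(r,0)-I$ has the entry $2\varepsilon Lr$. ∎

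### 7.5 Proof of Theorem 4.1

$1^0$. Let $J=\operatorname{Diag}(I_n,-I_m)$. Then $h^TJf''(z)h=\|h\|_z^2$ and $\|Jh\|_z=\|h\|_z$. It follows that $f''(z)$ is nonsingular and $\omega\le\nu$.

Let $\ell(r)=O(1)\ell_\infty(r)$ with the constant from (6). Choose $\delta\le1/40$ so that $\ell(2\delta)\le1/4$. If the Newton step $h$ at $z$ has $\omega=\|h\|_z\le2\delta$, then $z+h\in Z$ and

$$f'(z+h)=\int_0^1[f''(z+\xi h)-f''(z)]h\,d\xi.$$

The diagonal blocks of (6) give $\mathrm S_f(z+h)\succeq\frac34\mathrm S_f(z)$. Using (6) in the integral as well, we obtain

$$\nu(f,z+h)\le2\omega\ell(\omega)\le\omega/2.\tag{14}$$

The same holds for every $f^\tau$. By induction, the method is well defined and $\nu(f^{\tau_i},z_i)\le\delta$.

Once $\tau_i=0$, (14) shows that each step replaces $\nu$ by at most $\min\{\nu/2,O(1)\nu^{3/2}\}$. So $O(1)[1+\ln\ln(3/\epsilon)]$ further steps suffice. It remains to bound any $L$ for which $\tau_{L+1}>0$.

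$2^0$. Put $p=Jf'(\widehat z)$, $\psi_i=p^T(\widehat z-z_i)$ and $h_i=z_{i+1}-z_i$. For $i\le L$, minimality of $\tau_{i+1}$ gives $\|h_i\|_{z_i}=2\delta$. Multiply the Newton equation

$$Jf''(z_i)h_i=-J(f^{\tau_i})'(z_i)-(\tau_i-\tau_{i+1})p$$

by $h_i$. We get

$$(\tau_i-\tau_{i+1})(\psi_{i+1}-\psi_i)\ge4\delta^2-2\delta^2=2\delta^2.\tag{15}$$

In particular, $0=\psi_1<\dots<\psi_{L+1}$.

$3^0$. The function $g(x,y)=f(x,\widehat y)-f(\widehat x,y)$ is convex, s.-c. and nondegenerate. It satisfies $g(\widehat z)=0$, $g'(\widehat z)=p$ and $\inf g=-\mu$. Applying (4) to the two slices of $f^{\tau_i}$ through $z_i=(x_i,y_i)$, we get

$$g(z_i)+\tau_i\psi_i=f^{\tau_i}(x_i,\widehat y)-f^{\tau_i}(\widehat x,y_i)\le\mu(f^{\tau_i},z_i)\le2\rho(\delta)\le1.$$

Hence, for $i\le L+1$,

$$g(z_i)\le1,\qquad\tau_i\psi_i\le1+\mu.\tag{16}$$

$4^0$. We claim that $\psi_{L+1}\le\exp\{O(1)(1+\mu)\}$. Starting from $\widehat z$, take steps of local length $1/4$ in the Newton direction of $g$ as long as $\lambda(g,\cdot)\ge1/4$. By (2), each step decreases $g$ by at least $1/16-\rho(1/4)>1/50$. After at most $50\mu$ steps we reach a point $w$ with

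$$\lambda(g,w)<1/4,\qquad g''(\widehat z)\preceq(4/3)^{100\mu}g''(w).$$

Let $g(z)\le1$, and let $R$ be the distance from $w$ to $z$ in the norm of $g''(w)$. By (2), $\rho(-R)-R/4\le1+\mu$, so $R\le O(1)(1+\mu)$. This applies to both $\widehat z$ and $z_{L+1}$. By (4), also $\lambda(g,\widehat z)\le O(1)(1+\mu)$. The Cauchy inequality in the norm of $g''(\widehat z)$ proves the claim.

$5^0$. Cover $[0,\psi_{L+1}]$ by $[0,1]$ and $O(1)(1+\mu)$ intervals $[2^j,2^{j+1}]$. Suppose $\psi_i,\dots,\psi_{i+l}$ lie in one of these intervals. By (15), the Cauchy inequality and (16),

$$\sqrt2\,\delta l\le\sqrt{(\tau_i-\tau_{i+l})(\psi_{i+l}-\psi_i)}\le\sqrt{\max\{1,\tau_i\psi_i\}}\le\sqrt{1+\mu}.$$

Summing over the intervals gives $L\le O(1)(1+\mu)^{3/2}$. (For minimization, a square-root step count along this homotopy appears in [5].) ∎

### 7.6 Proof of Theorem 5.1

$1^0$. An operator convex function $g$ on $(-1,1)$ has the representation

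$$g(s)=g(0)+g'(0)s+\frac12\int_{-1}^1\frac{s^2}{1-\xi s}\,dm(\xi),$$

where $m$ is a nonnegative measure of mass $g''(0)$ (see [7], Lemma 2.2). Therefore, for $r,q\in(0,1)$,

$$\begin{aligned}\mathsf E_rg&\equiv\frac{g(r)+g(-r)-2g(0)}{r^2}=\int\frac{dm(\xi)}{1-\xi^2r^2},\\ \mathsf O_qg&\equiv\frac{g(q)-g(-q)}{2q}=g'(0)+\frac12\int\frac{\xi q^2\,dm(\xi)}{1-\xi^2q^2}.\end{aligned}$$

Writing $R=r^2$, we obtain

$$g''(0)\le\mathsf E_rg\le\frac{g''(0)}{1-R},\qquad|\partial_R\mathsf E_rg|\le\frac{g''(0)}{(1-R)^2},\qquad|\partial_q\mathsf O_qg|\le\frac{q\,g''(0)}{(1-q^2)^2}.\tag{17}$$

The representation also gives $|g'''(0)|\le3g''(0)$.

$2^0$. Let $h=(u,v)$ and $z\pm h\in Z$. Since $Z$ is a product, $\phi(s,t)=f(x+su,y+tv)$ is defined on $[-1,1]^2$. Put

$$a(t)=\phi_{ss}(0,t),\qquad b(s)=-\phi_{tt}(s,0),\qquad\sigma=a(0)+b(0)=h^T\mathrm S_f(z)h.$$

Identity (5) with steps $ru$ and $rv$, together with (17), gives

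$$\Sigma(r)\equiv a(r)+a(-r)+b(r)+b(-r)\le\frac{2\sigma}{1-r^2}.\tag{18}$$

Let $T=\mathsf E_r^s\mathsf O_q^t\phi+\mathsf E_r^t\mathsf O_q^s\phi$, where the superscript indicates the variable acted on. The two terms are averages of $\phi_{sst}$ and $\phi_{stt}$ over rectangles centered at the origin. So $T\to(\phi_{sst}+\phi_{stt})(0,0)$ as $r,q\to0$.

For $q\le1/4$ and $R\le1/8$, (17) and (18) yield

$$\begin{aligned}|T|&\le\frac{\Sigma(q)}{2q(1-R)}\le\frac{1.22\,\sigma}q,\\ |\partial_RT|&\le\frac{\Sigma(q)}{2q(1-R)^2}\le\frac{1.4\,\sigma}q,\\ |\partial_qT|&\le\frac{q\,[\Sigma(r)+2\sigma]}{R(1-q^2)^2}\le\frac{4.9\,q\sigma}R.\end{aligned}$$

Along the curve $R=q^{3/2}$, $0<q\le1/4$, we get $|dT/dq|\le7\sigma q^{-1/2}$. Integrating along this curve,

$$|(\phi_{sst}+\phi_{stt})(0,0)|\le4.88\,\sigma+7\sigma\le12\sigma.$$

Finally, with all derivatives taken at the origin,

$$|D^3f(z)[h,h,h]|\le|\phi_{sss}|+|\phi_{ttt}|+3|\phi_{sst}+\phi_{stt}|\le39\sigma.\qquad∎$$

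### 7.7 Proof of Proposition 6.1 and Theorem 6.1

**Proof of Proposition 6.1.** Equip complex matrices with the trace inner product. For $P,Q\succ0$ we use the representation of Lesniewski and Ruskai [10]:

$$\mathcal D(P\|Q)=\operatorname{Tr}(P-Q)+\int_0^1(1-\xi)\langle P-Q,\mathcal L_\xi^{-1}(P-Q)\rangle\,d\xi,$$

where $\mathcal L_\xi V=(1-\xi)QV+\xi VP$. In eigenbases of $Q$ and $P$, it reduces to Taylor's formula for $s\ln s$.

Substitute $P=R^{1/2}NR^{1/2}$ and $Q=R^{1/2}MR^{1/2}$, and put $\Delta=N-M$. We get

$$f=\operatorname{Tr}R\Delta+\int_0^1(1-\xi)\langle\Delta,\mathcal C_\xi^{-1}\Delta\rangle\,d\xi,\qquad\mathcal C_\xi V=(1-\xi)MVR^{-1}+\xi R^{-1}VN.$$

For fixed $y$, the operator $\mathcal C_\xi$ is positive definite and linear in $(N,M)$. By (9), $f$ is o.c.l. in $(N,M)$.

For fixed $(N,M)$ and $0<\xi<1$, write $\mathcal C_\xi=\mathcal A^{-1}+\mathcal B^{-1}$, where

$$\mathcal AV=(1-\xi)^{-1}M^{-1}VR,\qquad\mathcal BV=\xi^{-1}RVN^{-1}.$$

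Both operators are positive definite and linear in $y$, and

$$\langle\Delta,\mathcal C_\xi^{-1}\Delta\rangle=\langle\Delta,\mathcal A\Delta\rangle-\langle\mathcal A\Delta,(\mathcal A+\mathcal B)^{-1}\mathcal A\Delta\rangle.$$

By (9), $-f$ is o.c.l. in $y$. Since $f$ is real analytic, Theorem 5.1 applies.

For a fixed singular $N$, the slices are pointwise limits of those for $N+\varepsilon I$, so they are o.c.l. To check smoothness, write $N=UU^*$ with $U$ of full column rank. Then $\operatorname{Tr}P\ln P=\operatorname{Tr}W\ln W$ with $W=U^*RU\succ0$. Thus $f$ is again real analytic, and Theorem 5.1 applies. ∎

**Proof of Theorem 6.1.** Part (i) follows from Proposition 6.1 and Theorem 4.2, because the duality gap $\mu$ bounds the error in $\mathbf D(N\|M(x))$.

For (ii), let $\varepsilon>0$. The function $f-\tau\operatorname{Tr}y+\varepsilon\tau^2$ is 39-regular in $(\tau,N,M)$ and $y$. By [11], Proposition 6.2,

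$$\gamma\big[f-\tau\operatorname{Tr}y+\varepsilon\tau^2-\ln\operatorname{Det}N-\ln\operatorname{Det}M+\ln\operatorname{Det}y\big]$$

is nondegenerate s.-c.c.-c. By [11], Proposition 4.3, its supremum over $y$ is finite on an open set and is s.-c. there. This supremum is $\Phi+\gamma\varepsilon\tau^2$. Letting $\varepsilon\to0$, we see that $\Phi$ is s.-c. on the same set.

The quantity $\mathbf D(N\|M)$ is finite, since $N\preceq cM$ implies $f\le\operatorname{Tr}(RN)\ln c$. The function $f$ is positively homogeneous of degree 1 in $y$. So $\Phi$ is finite for $\tau>\mathbf D(N\|M)$ and infinite for $\tau<\mathbf D(N\|M)$. Its domain is open and therefore equals $\{\tau>\mathbf D(N\|M)\}$.

Finally, $f$ is also homogeneous of degree 1 in $(N,M)$. The substitution $y\mapsto y/c$ gives

$$\Phi(c\tau,cN,cM)=\Phi(\tau,N,M)-\gamma d(2k+1)\ln c,\qquad c>0.$$

A logarithmically homogeneous s.-c. function is a s.-c. barrier whose parameter is its degree of homogeneity ([12], Section 2.3). ∎
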